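# Tight Limits on Closed-Form Certification with Input-Convex ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An input-convex classifier certifies a sensitive input by dividing its logit by the norm of its gradient. The largest radius that any convex logit can certify is the distance from the input to the convex hull of the other class. We ask how much of this margin a ReLU input-convex neural network (ICNN) of given depth and unlimited width can certify. For every norm on $\mathbb R^d$ and $M$ sensitive samples, we prove that the worst-case loss is a factor $\Theta(\min\{d,\log M\})$ at every depth from $1$ to $M^{1-\varepsilon}$. One hidden layer is therefore optimal up to constants throughout this range, although depth $M$ removes the loss entirely. As $M\to\infty$, the factor lies between $(d-1)/4$ and $d$ at every fixed depth. Typical inputs are affected too: for exponentially many random points in the Euclidean ball, almost all of the ball has constant margin, yet ICNNs of polynomial depth certify only $O(\log d/d)$ on almost all of it. The main tool is a pruning lemma, which also bounds the Rademacher complexity of ICNNs with no reference to their width or weights.

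## 1 Introduction

Pfrommer, Anderson, Piet and Sojoudi [1] proposed convex logits for binary problems in which only one class needs protection against an adversary. A convex function lies above its tangent planes, so one gradient evaluation yields a certified radius in any norm. They implement the logit as a ReLU ICNN [2] with a few hidden layers. They justify this choice by proving that ReLU ICNNs approximate every convex decision region and fit every convexly separable finite dataset.

Those theorems concern the sign of the logit. The certificate also depends on how fast the logit grows, and two networks with the same decision region can certify very different radii. This leaves open whether the architecture can certify the robustness that it is able to achieve. We show that it cannot, and we determine the size of the gap.

### 1.1 Problem Statement and Contributions

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. Let $X_1$ (the sensitive class) and $X_2$ be nonempty finite sets, and put $K=\operatorname{conv}(X_2)$. The *margin* of $x$ is $\rho(x)=\operatorname{dist}(x,K)$. The pair $(X_1,X_2)$ is *convexly separable* if $\rho>0$ on $X_1$. A convex logit $g$ *fits* the pair if $g>0$ on $X_1$ and $g\le0$ on $X_2$.

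With the most favorable choice of subgradient, the certificate of [1] is
$$r_g(x)=\frac{g(x)}{\min\{\|v\|_*:v\in\partial g(x)\}}\quad\text{if }g(x)>0,$$
and we set $r_g(x)=0$ otherwise. When $g(x)>0$, the subgradient inequality gives
$$g(y)\ge g(x)\left(1-\frac{\|y-x\|}{r_g(x)}\right)\quad\text{for all }y.\tag{1}$$
Hence $r_g\le\rho$ whenever $g\le 0$ on $X_2$, and equality holds for $g=\rho$.

The *loss* of a fitting logit is $\max_{x\in X_1}\rho(x)/r_g(x)\ge1$. Let $\mathcal N_L$ be the class of ReLU ICNNs with $L$ hidden layers and arbitrary widths and weights. We study
$$\Lambda_L(M)=\sup_{(X_1,X_2)}\ \inf_{g\in\mathcal N_L\text{ fitting}}\ \max_{x\in X_1}\frac{\rho(x)}{r_g(x)},$$
where the supremum runs over convexly separable pairs with $|X_1|\le M$.

**Contributions.**

1. For every norm, we prove $\Lambda_L(M)=\Theta_\varepsilon(\min\{d,\log M\})$ whenever $M\ge2$ and $1\le L\le M^{1-\varepsilon}$. For the $\ell_\infty$-norm in high dimension, we obtain $\Theta(1+\log(M/L))$ for all $L\le M$.
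2. For uniformly distributed data, we bound the entire certified accuracy curve of every ICNN. At polynomial depth, almost all inputs lose a factor $\Omega(d/\log d)$.
3. We bound the Rademacher complexity of $\mathcal N_L$ using only the values of the network on a larger ball, with square-root dependence on the depth.

The proofs are collected in the Supplementary Material.

### 1.2 Related Works

**Certified robustness.** The certificate and the notion of convex separability come from [1]. We know of no earlier bound on the loss that the ICNN architecture forces on this certificate. For networks built from $1$-Lipschitz layers, [3] exhibits classifiers whose optimal radii are not attained at every input by any such network. That work concerns a different architecture and a different certificate.

**Depth of input-convex networks.** Chen, Shi and Zhang [4] prove universal approximation by spending one layer per affine piece. Bakaev et al. [5], following Valerdi [6], prove depth lower bounds for exact representation; for instance, the maximum of $n$ numbers needs $n-1$ hidden layers. Bakaev, Brunck and Yehudayoff [7] show that shallow networks cannot approximate the support function of a simplex, and size lower bounds appear in [8, 9]. All of these results prescribe the function to be computed. Our problem prescribes neither the logit nor its decision region.

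The closest of these works in method is [7], which tracks quantities that are additive under sums and controlled under maxima. We follow that strategy, and our inequality (5) is a version of their estimate for networks with biases. Our other lower bounds use new additive functionals, which are local and depend on the set where a unit is active.

**Capacity bounds.** Sivaprasad et al. [10] observed that ICNNs resist overfitting. The standard width-free Rademacher bounds involve products of weight norms [11, 12]. We eliminate the weights first and then apply the exponential-moment peeling of Golowich, Rakhlin and Shamir [12]. Using random labels to turn a capacity bound into a robustness obstruction is the scheme of Bubeck and Sellke [13].

### 1.3 Notations

The unit balls of $\|\cdot\|$ and of its dual norm $\|\cdot\|_*$ are $B$ and $B_*$, and $B_2^k$ is the Euclidean unit ball of $\mathbb R^k$. The support function of a compact set $S$ is $H_S(u)=\max_{x\in S}\langle u,x\rangle$. We write $a_+=\max\{a,0\}$ and $\|f\|_B=\sup_B|f|$. An affine function $\ell$ *supports* $f$ at $x$ if $\ell\le f$ everywhere and $\ell(x)=f(x)$. Logarithms are natural. Given points $x_1,\dots,x_n$, the Rademacher complexity of a class $\mathcal G$ is
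$$\mathfrak R_n(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(x_i),$$
where the $\sigma_i$ are independent uniform signs.

## 2 Input-Convex Networks of Bounded Depth

**Definition 2.1.** Let $\mathcal N_0$ be the set of affine functions on $\mathbb R^d$. For $L\ge1$, let $\mathcal N_L$ be the set of finite sums of functions $\max\{h,\ell\}$ with $h\in\mathcal N_{L-1}$ and $\ell\in\mathcal N_0$.

Since $\max\{h,\ell\}=\ell+(h-\ell)_+$, these are exactly the logits of the ReLU networks in [1, 2] with $L$ hidden layers, nonnegative weights on hidden units, and passthrough weights. Each class is closed under addition, positive scaling and affine changes of the input. The classes are nested, because $h=\max\{h,\ell\}$ whenever $\ell$ supports $h$. Convolutions, residual connections and shifts of the decision threshold are therefore covered. Max-pooling of hidden units is not.

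**Remark 2.2.** Suppose that the data lie in a subspace. Restricting $g$ to that subspace preserves its depth and cannot decrease $r_g$. A lower bound on $\Lambda_L(M)$ in a subspace thus holds in the whole space.

**Remark 2.3.** Lower bounds on $\Lambda_L(M)$ also apply to feature-convex networks $g\circ\varphi$ whose Lipschitz feature map agrees with an affine map $\varphi_0$ on some open set. This includes the map $\varphi(x)=(x-x_0,|x-x_0|)$ used in [1]. Translate and shrink the data into that open set, which does not change the optimal loss. On the data, the certificate of $g\circ\varphi_0\in\mathcal N_L$ is at least the feature-convex certificate $g(\varphi(x))/(\operatorname{Lip}(\varphi)\|\nabla g(\varphi(x))\|_*)$.

## 3 Analysis of the Certification Loss

Section 3.1 constructs networks with small loss. Section 3.2 gives the capacity bound, and Section 3.3 shows that the constructions are optimal up to constants.

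### 3.1 Achievable Certificates

For each $x\in X_1$ there is a $1$-Lipschitz affine function $\ell_x$ with $\ell_x\le0$ on $K$ and $\ell_x(x)=\rho(x)$. The logit $\max_x\ell_x$ has loss $1$, but the natural network for it has $M-1$ hidden layers. The shallow logit $\sum_x(\ell_x)_+$ has the same decision region, and hence optimal true robustness. Its certificate can be poor, because a barely active unit adds to the gradient without adding much to the logit. The following constructions limit this effect.

**Theorem 3.1.** Let $(X_1,X_2)$ be convexly separable, with $|X_1|\le M$.

(a) Some $g\in\mathcal N_1$ with at most $2M+1$ hidden units has loss at most $d$.

(b) For every $L\ge1$, some $g\in\mathcal N_L$ has loss at most $1+e\log\lceil M/L\rceil$.

Both bounds hold whichever subgradient is used in the certificate.

### 3.2 Capacity Characterization

**Theorem 3.2.** Let $t>1$ and $\mathcal G=\{g\in\mathcal N_L:|g|\le1\text{ on }tB\}$. For all $x_1,\dots,x_n\in B$,
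$$\mathfrak R_n(\mathcal G)\le12\left(\frac{t+1}{t-1}\right)^{2d}\sqrt{\frac{(L+1)(d+1)\log(3n)}{n}}.$$

For $t=2d+1$, the factor before the square root is at most $12e^2$. ICNNs bounded on this larger ball thus have sample complexity $\tilde O(Ld)$ at constant accuracy, however wide they are. For our lower bounds it is essential that $t$ may also be a constant, independent of both $d$ and $L$.

The difficulty is that a bounded network can contain enormous hidden units that later layers switch off. We measure the size of a unit by a linear functional $T_S$ that depends on the set $S$ of inputs for which the unit matters. On convex functions, $T_S$ is nonnegative and increases with $S$. As a result, total size cannot increase as we move from the output toward the input, and no constant is lost per layer.

### 3.3 Limits of Certification

**Arbitrary norms.** By (1), good certificates prevent the logit from changing quickly along paths of sensitive samples. Such a logit remains bounded on a larger ball, so Theorem 3.2 prevents it from fitting random labels. This yields our main result.

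**Theorem 3.3.** The following hold for every norm on $\mathbb R^d$.

(a) For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that for $1\le L\le M^{1-\varepsilon}$,
$$c_\varepsilon\min\{d,\log M\}\le\Lambda_L(M)\le\min\{d,\,1+e\log M\}.$$

(b) For every $L\ge1$,
$$\frac{d-1}4\le\lim_{M\to\infty}\Lambda_L(M)\le d.$$

The hard datasets are not ill-conditioned. When $d\ge\log M$, every margin in the construction for (a) is at least a constant fraction, depending on $\varepsilon$, of the diameter of the data.

**Depth close to the sample size.** For the $\ell_\infty$-norm, an explicit dataset shows that Theorem 3.1(b) is tight up to a factor $e+o(1)$.

**Theorem 3.4.** For the $\ell_\infty$-norm and $d\ge M$, we have $\Lambda_L(M)\ge(1-o(1))\log(M/L)$ as $M/L\to\infty$.

**Typical inputs in high dimensions.** The loss is a maximum over samples, so it could conceivably be caused by a few exceptional points. To show that this is not the whole story, we consider unstructured data in the spirit of [1], with both classes uniform on the Euclidean ball. The quantity $\mu\{r_g\ge r\}$ below is then the population certified accuracy of the sensitive class at radius $r$.

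**Theorem 3.5.** Let the norm be Euclidean, let $\mu$ be the uniform distribution on $B$, and let $X_2$ consist of $N=\lfloor e^{d/10}\rfloor$ independent samples from $\mu$. There are universal constants $c,C>0$ such that, with probability tending to $1$ as $d\to\infty$,
$$\mu\{x:\rho(x)\ge2/5\}\ge1-e^{-d/50},$$
while for all $L\ge1$, all $r>0$ and all $g\in\mathcal N_L$ with $g\le0$ on $X_2$,
$$\mu\{x:r_g(x)\ge r\}\le CLd^3e^{-crd}.$$

At polynomial depth, the certified accuracy thus vanishes beyond radius $O(\log d/d)$. The convex logit $\rho$ retains almost full accuracy up to radius $2/5$. The bound is tight up to the factor $\log d$. Indeed, if we draw many units at random in the proof of Theorem 3.1(a), the law of large numbers gives a network in $\mathcal N_1$ that certifies radius $1/(3d)$ on a $1-o(1)$ fraction of the ball.

We have not determined the sharp constant in Theorem 3.3(b).

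**Open Problem 3.6.** Determine $\lim_{M\to\infty}\Lambda_L(M)$ for the Euclidean norm, and decide whether it depends on $L$.

## 4 Conclusion

ReLU ICNNs achieve the optimal robust radius on convexly separable data with a single hidden layer. In the worst case, however, their closed-form certificate recovers only a $\Theta(1/\min\{d,\log M\})$ fraction of that radius, at any width and any depth up to $M^{1-\varepsilon}$.

The obstruction lies in the pairing of this architecture with this certificate. One wide max-pooling layer computes $\max_x\ell_x$ and removes the loss, as does solving a convex program for each input. Our hard datasets are synthetic, and it remains to be measured how much of the loss occurs on natural data.

# Supplementary Material

## A Proofs of the Upper Bounds

**Proof of Theorem 3.1.** For $x\in X_1$, let $\phi_x(u)=\langle u,x\rangle-H_K(u)$. This function is concave and positively homogeneous. By duality, its maximum on $B_*$ is $\rho(x)$. Let $u_x$ be a maximizer.

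(a) The convex set $C_x=\{u\in B_*:\phi_x(u)>0\}$ has positive volume. For $0<\lambda<1$, concavity gives $\phi_x>\lambda\rho(x)$ on $\lambda u_x+(1-\lambda)C_x\subseteq C_x$. Therefore
$$\int_{C_x}\phi_x\ge\rho(x)\operatorname{vol}(C_x)\int_0^1(1-\lambda)^d\,d\lambda=\frac{\rho(x)\operatorname{vol}(C_x)}{d+1}.$$
Since $C_x$ is the intersection of a cone with $B_*$, we also have $\int_{C_x}\|u\|_*\,du=\frac d{d+1}\operatorname{vol}(C_x)$. Hence
$$\int_{C_x}\big(d\cdot\phi_x(u)-\rho(x)\|u\|_*\big)\,du\ge0,\qquad\int_{C_x}1\,du>0.$$

These are at most $2M$ integrals over $B_*$. The mean of an integrable vector-valued function lies in the convex hull of its values outside any given null set. By Carathéodory's theorem, the integrals are thus reproduced by at most $2M+1$ points $u_j$ with weights $c_j>0$, chosen outside the null sets $\{\phi_x=0\}$. Define
$$g(y)=\sum_jc_j\big(\langle u_j,y\rangle-H_K(u_j)\big)_+.$$
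Then $g=0$ on $K$. At each $x\in X_1$, the function $g$ is positive and differentiable, and
$$\rho(x)\|\nabla g(x)\|_*\le\rho(x)\sum_{u_j\in C_x}c_j\|u_j\|_*\le d\cdot g(x).$$

(b) Let $\ell_x=\langle u_x,\cdot\rangle-H_K(u_x)$. Split these functions into $m\le\lceil M/L\rceil$ nonempty groups of size at most $L$, and let $h_j\in\mathcal N_{L-1}$ be the maximum of group $j$. Each $h_j$ is $1$-Lipschitz and nonpositive on $K$. If $m=1$, take $g=h_1$.

Otherwise put $q=1+\log m$. Let $\psi$ be the maximum of $0$ and the tangent lines to $s\mapsto s^q$ at the positive numbers among the values $h_j(x)$, $x\in X_1$. Then $\psi$ is a positive combination of functions $(s-b)_+$ with $b>0$. So $g=\sum_j\psi\circ h_j$ belongs to $\mathcal N_L$ and vanishes on $K$.

Fix $x\in X_1$ and write $s_j=h_j(x)_+$. Then $g(x)=\sum_js_j^q$, and $g$ is Lipschitz near $x$ with constant $q\sum_js_j^{q-1}$. Hölder's inequality and $\max_js_j\ge\rho(x)$ give
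$$r_g(x)\ge\frac{\sum_js_j^q}{q\sum_js_j^{q-1}}\ge\frac{(\sum_js_j^q)^{1/q}}{qm^{1/q}}\ge\frac{\rho(x)}{qe^{(q-1)/q}}.$$
Since $e^y\le1+(e-1)y$ on $[0,1]$, the last denominator is at most $1+e\log m$. ∎

## B Pruning and Capacity

We compare networks with a normalized class of functions on $B$. Let $\mathcal C_0$ be the set of affine $\ell$ with $\|\ell\|_B\le1$, and let
$$\mathcal C_L=\operatorname{conv}\{\max\{u,\ell\}:u\in\mathcal C_{L-1},\ \ell\in\mathcal C_0\}.$$
All these functions take values in $[-1,1]$. The classes are nested because $u=\max\{u,-1\}$.

**Lemma B.1.** For any $n$ points of $B$, $\ \mathfrak R_n(\mathcal C_L)\le4\sqrt{(L+1)(d+1)\log(3n)/n}$.

**Proof.** The set $\mathcal C_0$ is the unit ball of a $(d+1)$-dimensional normed space, so it has a $1/n$-net $\mathcal C_0'$ of size $m\le(3n)^{d+1}$. Build $\mathcal C_l'$ from $\mathcal C_0'$ by the same recursion. Maxima and convex combinations do not increase uniform errors, so $\mathcal C_L'$ is a $1/n$-net of $\mathcal C_L$. For $\lambda>0$, put
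$$\Psi_l=\mathbb E\exp\Big(\lambda\sup_{u\in\mathcal C_l'}\sum_i\sigma_i(u(x_i)-1)\Big).$$
Since $|u-1|\le2$, we have $\Psi_0\le me^{2\lambda^2n}$.

The contraction inequality [14, (4.20)] states that
$$\mathbb E\,G\Big(\sup_{a\in T}\sum_i\sigma_i\psi_i(a_i)\Big)\le\mathbb E\,G\Big(\sup_{a\in T}\sum_i\sigma_ia_i\Big)$$
for bounded $T\subset\mathbb R^n$, convex increasing $G$, and $1$-Lipschitz maps $\psi_i$ with $\psi_i(0)=0$.

In $\Psi_l$, the convex hull does not affect the supremum. Bound the maximum over $\ell\in\mathcal C_0'$ by a sum, and apply contraction with $\psi_i(a)=\max\{a,\ell(x_i)-1\}$. This gives $\Psi_l\le m\Psi_{l-1}$. By Jensen's inequality,
$$n\,\mathfrak R_n(\mathcal C_L')\le\inf_{\lambda>0}\frac{(L+1)\log m+2\lambda^2n}{\lambda}=\sqrt{8n(L+1)\log m}.$$
Adding the net error $1/n$ proves the lemma. ∎

The next lemma replaces an arbitrary network by a multiple of a member of $\mathcal C_L$. Its ingredients are:

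- a finite measure $\mu$ on $B$, and constants $A>0$ and $\eta\ge0$;
- a linear projection $\Pi$ from the continuous functions on $\mathbb R^d$ onto the affine functions;
- a linear functional $T_S$ on continuous functions for each compact $S\subseteq B$;
- a designation of some compact subsets of $B$ as *large*.

We require three properties.

**(i)** Each $T_S$ vanishes on affine functions. If $f$ is convex and $S'\subseteq S$, then $0\le T_{S'}(f)\le T_S(f)$.

**(ii)** If $S$ is large and $f\ge0$ vanishes on $S$, then $\|\Pi f\|_B\le A\,T_S(f)$. Here $f$ need not be convex.

**(iii)** If $S$ is large and $f$ is convex, there is an affine $\ell^*\le f$ such that $\|\Pi f-\ell^*\|_B\le A\,T_S(f)$, and such that $\int_E(f-\ell^*)\,d\mu\le\eta\,T_S(f)$ for every compact $E\subseteq S$ that is not large.

**Lemma B.2 (pruning).** Assume (i)–(iii). Let $f\in\mathcal N_L$, let $S$ be large, and let $R\ge\|\Pi f\|_B+A\,T_S(f)$. Then there is $u\in R\,\mathcal C_L$ with $u\le f$ on $B$ and
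$$\int_S(f-u)\,d\mu\le2L\eta\,T_S(f).$$

**Proof.** We use induction on $L$. For $L=0$, take $u=f$. Let $L\ge1$ and write $\tau=T_S(f)$.

*A single maximum.* Suppose $f=\max\{h,\ell\}$. Put $S'=S\cap\{h\ge\ell\}$ and $S''=S\cap\{h\le\ell\}$. Take $\ell^*$ from (iii), and note that $\|\ell^*\|_B\le R$.

Suppose that $S'$ is large. The function $f-h\ge0$ vanishes on $S'$, so (ii) and (i) give
$$\|\Pi h\|_B+A\,T_{S'}(h)\le\|\Pi f\|_B+A\,T_{S'}(f-h)+A\,T_{S'}(h)=\|\Pi f\|_B+A\,T_{S'}(f)\le R.$$
They also give $T_{S'}(h)\le T_{S'}(f)\le\tau$. By induction, there is $u'\in R\,\mathcal C_{L-1}$ with $u'\le h$ and $\int_{S'}(f-u')\,d\mu\le2(L-1)\eta\tau$. If $S'$ is not large, take $u'=\ell^*$, for which this integral is at most $\eta\tau$.

If $S''$ is large, then (ii) applied to $f-\ell$ gives $\|\ell\|_B\le\|\Pi f\|_B+A\,T_{S''}(f)\le R$, and we take $u''=\ell$. Otherwise we take $u''=\ell^*$. In both cases $\int_{S''}(f-u'')\,d\mu\le\eta\tau$. The function $u=\max\{u',u''\}$ has the required properties.

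*A sum of maxima.* Suppose $f=\sum_jf_j$, where each $f_j$ is a single maximum. The numbers $\tau_j=T_S(f_j)$ are nonnegative and sum to $\tau$.

If $\tau_j=0$, apply the first case to $f_j-\Pi f_j$ with $R=0$. It shows that $f_j-\Pi f_j$ is nonnegative on $B$ and has integral zero over $S$.

If $\tau_j>0$, put $\tilde f_j=\Pi f+(\tau/\tau_j)(f_j-\Pi f_j)$. This is a single maximum with $\Pi\tilde f_j=\Pi f$ and $T_S(\tilde f_j)=\tau$, so the first case gives a minorant $u_j\in R\,\mathcal C_L$ of it. When $\tau>0$,
$$f=\sum_{\tau_j>0}\frac{\tau_j}\tau\tilde f_j+\sum_{\tau_j=0}(f_j-\Pi f_j),$$
so $u=\sum_{\tau_j>0}(\tau_j/\tau)u_j$ works. When $\tau=0$, take $u=\Pi f$. ∎

We now construct functionals with property (i). Their weights are modeled on Hadwiger's formula $\int e^{-\pi\operatorname{dist}(\omega,S)^2}d\omega$ for the Wills functional [15]. Put $U_\emptyset=0$. For nonempty compact $S\subseteq B$, put
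$$U_S(f)=\int_{\mathbb R^d}\big[f(z(\omega))-f(x_S(\omega))\big]\,w_S(\omega)\,d\omega,$$
with one of the following two choices.

**(I)** The norm is arbitrary and $t>1$. Let $z(\omega)=t\nabla\|\omega\|_*\in tB$, and let $x_S(\omega)=\nabla H_S(\omega)$ be the maximizer of $\langle\omega,\cdot\rangle$ on $S$. The weight is $w_S(\omega)=Z^{-1}e^{H_S(\omega)-t\|\omega\|_*}$, where $Z=\int e^{-t\|\omega\|_*}d\omega$.

**(II)** The norm is Euclidean and $0<s\le1$. Let $z(\omega)=\omega$, and let $x_S(\omega)$ be the point of $S$ nearest to $\omega$. The weight $w_S$ is the indicator of $S_s=\{\omega:\operatorname{dist}(\omega,S)<s\}$, divided by $\operatorname{vol}((1+s)B)$.

In both cases, $z(\omega)$ and $x_S(\omega)$ are uniquely defined for almost every $\omega$.

**Lemma B.3.** With either choice, the functionals $U_S$ satisfy (i).

**Proof.** The field $(x_S-z)w_S$ is almost everywhere the gradient of a Lipschitz function. In case (I) this function is $w_S$, which decays exponentially along with its gradient. In case (II) it is a multiple of $(s^2-\operatorname{dist}(\omega,S)^2)_+$, which has compact support. The field therefore has integral zero, so $U_S$ vanishes on affine functions.

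Let $f$ be convex. Suppose first that $S$ is finite and $S'=S\setminus\{y\}$. After subtracting a function that supports $f$ at $y$, we may assume $f\ge0$ and $f(y)=0$. If $S'$ is empty, then $U_S(f)\ge0$ is immediate. Otherwise, the integrands for $S$ and $S'$ coincide wherever $x_S\ne y$. Where $x_S=y$, the integrand for $S$ is
$$f(z)w_S\ge f(z)w_{S'}\ge[f(z)-f(x_{S'})]w_{S'}.$$
Removing points one at a time proves (i) for finite sets.

For compact $S'\subseteq S$, take increasing sequences of finite sets $F_k'\subseteq F_k$ whose unions are dense in $S'$ and $S$ respectively. The corresponding points and weights converge almost everywhere. Dominated convergence completes the proof. ∎

**Proof of Theorem 3.2.** Take $T_S=U_S$ from case (I), and call every nonempty compact subset of $B$ large. Put $\eta=0$ and $A=(\frac{t+1}{t-1})^d$, and define
$$\Pi f(x)=Z^{-1}\int f(z(\omega))\,(1+\langle\omega,x\rangle)\,e^{-t\|\omega\|_*}\,d\omega.$$
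By symmetry, $\Pi$ fixes constants. Since $z(\omega)e^{-t\|\omega\|_*}=-\nabla e^{-t\|\omega\|_*}$, integration by parts shows that it fixes linear functions too.

For $x\in B$ we have $|1+\langle\omega,x\rangle|\le e^{\|\omega\|_*}$. Moreover, $z$ is invariant under positive scaling of $\omega$. For $f\ge0$, a change of scale thus gives
$$\|\Pi f\|_B\le\frac1Z\int f(z)e^{-(t-1)\|\omega\|_*}=\frac AZ\int f(z)e^{-(t+1)\|\omega\|_*}\le A\int f(z)\,w_S.$$
This proves (ii). For (iii), let $\ell^*$ support $f$ at any $x\in S$, apply (ii) to $f-\ell^*$ and the set $\{x\}$, and then use (i).

Now let $g\in\mathcal G$, let $S=\{x_1,\dots,x_n\}$, and let $\mu$ be the counting measure on $S$. Since $Z^{-1}\int e^{-(t-1)\|\omega\|_*}=(\frac t{t-1})^d\le A$, we have $\|\Pi g\|_B\le A$ and $T_S(g)\le2A$. By Lemma B.2, $g$ agrees on $S$ with a member of $3A^2\mathcal C_L$. Lemma B.1 finishes the proof. ∎

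## C Proofs of the Worst-Case Lower Bounds

The first lemma turns points in convex position into a hard dataset, using a Harnack chain argument.

**Lemma C.1.** Let $d\ge2$, $t>1$ and $0<\gamma\le1$. Let $x_1,\dots,x_n\in B$ be such that each $x_i$ has distance at least $\gamma$ from the convex hull of $0$ and the other points. Put $W=10+\log\frac{2t+4}\gamma$. If $M\ge4d^2W^2(5^d+n)$, then
$$\Lambda_L(M)\ge\min\left\{d,\ \frac1W\left(\frac12\log\frac n{(L+1)(d+1)\log(3n)}-\frac{4d}{t-1}-5\right)\right\}.\tag{2}$$

**Proof.** *The non-sensitive class.* Let $\mathcal G$ be as in Theorem 3.2. The supremum defining $\mathfrak R_n(\mathcal G)$ is nonnegative, and $\sum_i\sigma_i\ge0$ with probability at least $1/2$. We can therefore fix signs, at least half of them positive, such that
$$\frac1n\sum_i\sigma_ig(x_i)\le2\,\mathfrak R_n(\mathcal G)\quad\text{for all }g\in\mathcal G.\tag{3}$$
Let $X_2=\{0\}\cup\{x_i:\sigma_i=-1\}$, so that $0\in K\subseteq B$.

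*The sensitive class.* Define the *relative length* of a path outside $K$ to be $\int\|dx\|/\rho(x)$. Let $\Sigma$ be the sphere of radius $t'=2t+4$, and let $V$ be a maximal $t'/2$-separated subset of $\Sigma$. A volume comparison gives $|V|\le5^d$. Also $H_V(u)\ge t'\|u\|_*/2$ for all $u$, so $\operatorname{conv}(V)\supseteq(t+2)B$.

By Gołąb's theorem [16, Chapter 4], the unit circle of a normed plane has length at most $8$. Any two points of $\Sigma$ are thus joined by an arc of relative length at most $4t'/(t'-1)\le5$.

If $\sigma_i=1$, consider the ray from $x_i$ that points directly away from a nearest point of $K$. Since $K$ is convex, $\rho$ grows at unit speed along this ray. It starts from a value at least $\gamma$ and is at most $t'$ on $\Sigma$. So the ray reaches $\Sigma$ within relative length $\log(t'/\gamma)$.

Fix $o\in\Sigma$. Using these arcs and rays, choose a path from each $v\in V$ to $o$, and a path from $o$ to each $x_i$ with $\sigma_i=1$. Every concatenation from $v$ to $x_i$ has relative length at most $W$. Cut the paths into pieces of relative length at most $1/(3d^2W)$, using at most $4d^2W^2$ endpoints per path. Let $X_1$ be the set of all these endpoints, so that $|X_1|\le M$.

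*The loss.* Suppose that $g\in\mathcal N_L$ fits this pair with loss $D\le d$. Consider a piece from $x$ to $y$ of relative length $\xi$. Since $\rho$ is $1$-Lipschitz, $\|y-x\|\le(e^\xi-1)\rho(x)$. Using (1), together with $D\ge1$ and $D\xi\le1/4$, we obtain
$$g(y)\ge\big(1-D(e^\xi-1)\big)g(x)\ge e^{-D\xi-3D^2\xi^2}g(x).$$
Scale $g$ so that $\max_Vg=1$. Multiplying these estimates along the paths gives
$$g(x_i)\ge e^{-DW-1}\quad\text{whenever }\sigma_i=1.\tag{4}$$

By convexity, $g\le1$ on $(t+2)B$. For $x\in tB$ and any $i$ with $\sigma_i=1$, we also have $g(x)\ge2g(x_i)-g(2x_i-x)\ge-1$. Thus $g\in\mathcal G$. Since $g(x_i)\le0$ when $\sigma_i=-1$, inequalities (3) and (4) and Theorem 3.2 yield
$$\frac12e^{-DW-1}\le24\,e^{4d/(t-1)}\sqrt{\frac{(L+1)(d+1)\log(3n)}n}.$$
Taking logarithms and using $1+\log48<5$ proves (2). ∎

**Lemma C.2.** Let $E\subseteq\mathbb R^d$ be a subspace, let $k\ge2$, and let $Q:E\to\mathbb R^k$ be linear with $\beta B_2^k\subseteq Q(B\cap E)\subseteq B_2^k$. For every $n\ge2$, there are $n$ points as in Lemma C.1 with $\gamma=\frac\beta2n^{-2/(k-1)}$.

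**Proof.** Put $\theta=n^{-1/(k-1)}$. By volume, a maximal $\theta$-separated subset of $B_2^{k-1}$ has at least $n$ points. Lifting them to a hemisphere gives $\theta$-separated unit vectors $v_1,\dots,v_n\in\mathbb R^k$. Choose $x_i\in B\cap E$ with $Qx_i=\beta v_i$.

The functional $\langle v_i,Q\,\cdot\,\rangle$ has norm at most $1$ on $E$. It equals $\beta$ at $x_i$, and it is at most $\beta(1-\theta^2/2)$ at $0$ and at the other points. ∎

**Proof of Theorem 3.3.** The upper bounds follow from Theorem 3.1.

(b) The limit exists because $\Lambda_L(M)$ is nondecreasing in $M$, and the case $d=1$ is trivial. For $d\ge2$, equivalence of norms lets us apply Lemma C.2 with $k=d$ and some $\beta>0$. With $t=2$ we have $W=\frac2{d-1}\log n+O(1)$ as $n\to\infty$. The right side of (2) then tends to $(d-1)/4$.

(a) Since $\Lambda_L(M)\ge1$, we may assume that $d\ge4$ and that $M$ is large in terms of $\varepsilon$. By Remark 2.2, we may pass to a subspace of dimension $\min\{d,\lfloor\frac14\log M\rfloor\}$. It thus suffices to prove $\Lambda_L(M)\ge c_\varepsilon d$ when $4\le d\le\frac14\log M$.

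Milman's quotient of subspace theorem [17] states that every $d$-dimensional normed space has a quotient of a subspace, of dimension $k\ge d/2$, whose Banach–Mazur distance to Euclidean space is bounded by a universal constant. Lemma C.2 therefore applies with a universal $\beta$ and with $k-1\ge d/4$.

Take $n=\lfloor M^{1-\varepsilon/2}\rfloor$ and $t=1+8/\varepsilon$. Then
$$W\le O_\varepsilon(1)+\frac{8\log M}d=O_\varepsilon\Big(\frac{\log M}d\Big).$$
Since $5^d\le n$, we have $4d^2W^2(5^d+n)=O_\varepsilon(n\log^2M)\le M$, so Lemma C.1 applies. Because $L\le M^{1-\varepsilon}$, the expression in parentheses in (2) is at least
$$\frac\varepsilon4\log M-\frac\varepsilon8\log M-O(\log\log M)\ge\frac\varepsilon{10}\log M.$$
Dividing by $W$ gives the claim. ∎

**Proof of Theorem 3.4.** Put $J=\lceil\log^2(M/L)\rceil$ and $m=\lfloor(M-1)/J\rfloor$. By Remark 2.2, we may work in $\mathbb R^m$. For $a>m$, let $X_2=\{0,-ae_1,\dots,-ae_m\}$. Put $\lambda=a/(a+1-m)$, $b=\lambda(1,\dots,1)$ and $\kappa=1+1/a$, and define
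$$\alpha_i(f)=f(e_i)-\kappa f(0),\qquad\alpha(f)=f(b)/\lambda-\kappa f(0).$$
We claim that every $f\in\mathcal N_L$ with $f\le0$ on $X_2$ satisfies
$$0\le\alpha_i(f)\le\alpha(f),\qquad\sum_i\alpha_i(f)\le(L+1)\,\alpha(f).\tag{5}$$
For $\delta\ge0$, the map $s\mapsto(s-\delta)_+$ is convex and vanishes at $0$. So whenever (5) holds, we also have
$$\sum_i(\alpha_i(f)-\delta)_+\le(L+1)(\alpha(f)-\delta)_+.\tag{6}$$

We prove (5) by induction on $L$. For affine $f$, a direct calculation gives $\alpha_i(f)=-f(-ae_i)/a\ge0$ and $\alpha(f)=\sum_i\alpha_i(f)$.

If $f=\max\{h,\ell\}$, then $h$ and $\ell$ are nonpositive on $X_2$. Put $\delta_h=\kappa(f(0)-h(0))$ and $\delta_\ell=\kappa(f(0)-\ell(0))$. Both numbers are nonnegative and at least one is zero. We have
$$\alpha_i(f)=\max\{\alpha_i(h)-\delta_h,\ \alpha_i(\ell)-\delta_\ell\},$$
and likewise for $\alpha$. This gives the first part of (5). Applying (6) to $h$ and $\ell$ gives the second:
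$$\sum_i\alpha_i(f)\le L(\alpha(h)-\delta_h)_++(\alpha(\ell)-\delta_\ell)_+\le(L+1)\,\alpha(f).$$

If $f$ is a sum of maxima, subtract from each summand its affine interpolant on $X_2$, and add the sum of the interpolants as one more term. Every term is now nonpositive on $X_2$. Since (5) is preserved by addition, the claim follows.

Let $X_1$ consist of the points that divide each segment $[b,e_i]$ into $J$ equal parts, endpoints included. There are $mJ+1\le M$ such points. Each has margin at least $1$, and consecutive points are at distance $\lambda/J$.

Suppose that $g\in\mathcal N_L$ fits this pair with loss $D$. Inequality (6) with $\delta=-\kappa g(0)$ gives $\sum_ig(e_i)\le(L+1)g(b)$. On the other hand, (1) gives $g(e_i)\ge(1-D\lambda/J)_+^J\,g(b)$. With $y=\log\frac m{L+1}$, it follows that
$$D\lambda\ge J(1-e^{-y/J})\ge y-\frac{y^2}{2J}=\log\frac ML-O\Big(\log\log\frac ML\Big).$$
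Letting $a\to\infty$, so that $\lambda\to1$, completes the proof. ∎

## D Proof of the Lower Bound for Typical Inputs

In this section the norm is Euclidean and $\mu$ is uniform on $B$. We no longer control the logit far from the data, so we use the short-range functional (II) and allow pruning errors.

Fix $s,p\in(0,1]$, and call a compact set $S$ large if $\mu(S)\ge p$. Let $\nu$ be the uniform distribution on $(1+s)B$. For nonempty compact $S\subseteq B$, the Brunn–Minkowski inequality gives
$$\nu(S_s)\ge\Big(\frac{\mu(S)^{1/d}+s}{1+s}\Big)^d\ge\mu(S)^{1/(1+s)}.\tag{7}$$
Let $\bar f$ denote the average of $f$ over the $2d$ points $\pm e_j/5$, and define
$$\Pi f(x)=\bar f+\frac52\sum_j\big(f(e_j/5)-f(-e_j/5)\big)x_j,\qquad Pf(z)=\frac{f((1+s)z)+s\bar f}{1+s}.$$
Both maps fix affine functions. If $f\ge0$, then
$$|\Pi f|\le11d\,\bar f\ \text{ on }2B,\qquad Pf\ge s\bar f/2.\tag{8}$$
With $U_S$ from case (II), define
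$$T_S(f)=\int_{S_s}\big[Pf(z)-f(x_S(z))\big]\,d\nu(z)=U_S(f)+\int_{S_s}(Pf-f)\,d\nu.$$

**Lemma D.1.** Properties (i)–(iii) hold with $A=22d/(sp)$ and $\eta=88d\,s^{-2}p^{s/2}$.

**Proof.** Convex functions satisfy $Pf\ge f$, so (i) follows from Lemma B.3. If $f\ge0$ vanishes on a large set $S$, then (7) and (8) give $T_S(f)\ge sp\bar f/2$, which proves (ii).

For (iii), let $\ell^*$ support $f$ at $0$. After subtracting it, we may assume $f\ge0$ and $f(0)=0$. For $z\in2B$, let $\ell_z$ support $f$ at $z$, and put $a=\overline{f-\ell_z}=\bar f-\ell_z(0)\ge\bar f$. By (8),
$$Pf(z)-f(z)=P(f-\ell_z)(z)\ge\frac{sa}2,\qquad f(z)=\Pi f(z)-\Pi(f-\ell_z)(z)\le22d\,a.$$
The first inequality gives $T_S(f)\ge sp\bar f/2$, and hence $\|\Pi f\|_B\le A\,T_S(f)$.

Together, the two inequalities give $Pf-f\ge sf/(44d)$ on $2B$. For $\lambda>0$, let $F=S\cap\{f\ge\lambda\}$. If $F$ is nonempty, then
$$T_S(f)\ge T_F(f)\ge\frac s{44d}\int_{F_s}f\,d\nu\ge\frac s{44d}\,\lambda\,\nu(F_s),$$
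where the last two steps both use $U_F(f)\ge0$. By (7), $\mu(F)\le(\Theta/\lambda)^{1+s}$ with $\Theta=44d\,T_S(f)/s$. If $E\subseteq S$ is not large, we conclude that
$$\int_Ef\,d\mu\le\int_0^\infty\min\{p,(\Theta/\lambda)^{1+s}\}\,d\lambda=\frac{1+s}s\,\Theta\,p^{s/(1+s)}\le\eta\,T_S(f).\qquad∎$$

**Proof of Theorem 3.5.** We first establish three properties of the sample, each holding with probability tending to $1$.

*Large margins.* For a unit vector $v$, the cap $\{y\in B:\langle v,y\rangle\ge1/2\}$ lies in a ball of radius $\sqrt3/2$. Every $x\in B$ with $\|x\|\ge0.9$ therefore satisfies
$$\mathbb P(\rho(x)<2/5)\le N(3/4)^{d/2}\le e^{-0.04d}.$$
The remaining points have measure $0.9^d$. Markov's inequality gives the first assertion of the theorem.

*An inner ball.* The cap $\{y\in B:\langle v,y\rangle\ge0.3\}$ contains a cone of height $0.7$ and base radius $\sqrt{0.91}$. Its measure is thus at least $e^{-d/20}$ for large $d$. Take a $0.1$-net of the unit sphere of size at most $21^d$. The sample meets all the corresponding caps, except with probability at most $21^d\exp(-Ne^{-d/20})$. In that event $H_K\ge1/5$ on the sphere, so $K\supseteq B/5$.

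*Uniform convergence.* Let $L_0=\lfloor N^{1/4}\rfloor$ and
$$\Delta=\sup_{u\in\mathcal C_{L_0+2}}\Big(\int u\,d\mu-\frac1N\sum_{y\in X_2}u(y)\Big)\ge0.$$
Symmetrization and Lemma B.1 give $\mathbb E\Delta=O(dN^{-3/8})$. By Markov's inequality, $\Delta\le N^{-1/3}$ with probability tending to $1$.

Fix a sample with these three properties. For suitable $c$ and $C$, the claimed bound is trivial if $r>1$ (since $r_g\le\rho\le1$ on $B$), if $r<36/d$, or if $L>L_0$. We exclude these cases and put $s=r/36$ and $p=N^{-1/8}$. Let $\delta=\mu\{r_g\ge r\}$, and suppose for a contradiction that
$$\delta\ge48(L+1)\eta.\tag{9}$$

*Local control of the logit.* Define $f(z)=g((1-15s)z)_+$. Then $f\in\mathcal N_{L+1}$ and $f=0$ on $K$, so $\bar f=0$ and $\Pi f=0$.

Let $x\in B$ satisfy $r_g(x)\ge r$, and let $\|z-x\|\le3s$. Then $(1-15s)z=(1-15s)x+15s\,y$ for some $y\in B/5\subseteq K$. This point lies within $18s=r/2$ of $x$. Convexity and (1) give
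$$g(x)/2\le f(z)\le g(x).\tag{10}$$

*Choice of a level.* For $j\in\mathbb Z$, let
$$G_j=\{x\in B:r_g(x)\ge r,\ 2^j\le g(x)\le2^{j+1}\}.$$
These sets are compact, since $\partial g$ is locally bounded and has closed graph. By (10), $f$ takes values in $[2^{j-1},2^{j+1}]$ on $(G_j)_s$, so each point lies in at most three of these neighborhoods. Hence $\sum_j\nu((G_j)_s)\le3$, while $\sum_j\mu(G_j)\ge\delta$. Some $S=G_j$ of positive measure therefore satisfies
$$\nu(S_s)\le3\mu(S)/\delta.$$
Together with (7) and (9), this gives $\mu(S)^{s/(1+s)}\ge\delta/3\ge p^{s/(1+s)}$. So $S$ is large.

Rescale $g$ so that $j=0$. If $z\in S_s$, then $(1+s)z$ lies within $3s$ of $S$. By (10), $f\ge1/2$ on $S$, and
$$T_S(f)\le2\nu(S_s)\le\min\{2,\ 6\mu(S)/\delta\}.$$

*Pruning.* Lemmas B.2 and D.1 give $u\in2A\,\mathcal C_{L+1}$ with $u\le f$ on $B$ and
$$\int_S(f-u)\,d\mu\le\frac{12(L+1)\eta\,\mu(S)}\delta\le\frac{\mu(S)}4.$$
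The function $u_+\in2A\,\mathcal C_{L+2}$ vanishes on $X_2$, yet $\int u_+\,d\mu\ge\mu(S)/4\ge p/4$. Therefore $p/4\le2A\Delta$. Since $s\ge1/d$, this implies $N^{-1/4}\le176d^2N^{-1/3}$, which is false for large $d$.

Thus (9) fails, and
$$\delta<48\cdot88\,(L+1)\,d^3N^{-r/576}\le CLd^3e^{-crd}.\qquad∎$$
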